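\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools,microtype}
\usepackage[margin=1in]{geometry}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\Ss}{\mathbb S}
\newcommand{\N}{\mathcal N}
\newcommand{\one}{\mathbf 1}
\newcommand{\ba}{\mathbf a}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\title{Equal Mean Projective Shapes in Every Frame:\\ Independent Hypotheses, Forced Covariances, and Twisted Cubics}
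\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
An extrinsic mean oriented projective shape (OPS) is computed after some landmarks have been chosen as a projective frame. Seven landmarks in 3D offer 105 frames, and hence 105 hypotheses of equal population means. We study how these hypotheses are related, for $k$ landmarks in any dimension $m\ge2$. They are logically independent: any prescribed subset can hold while all the others fail, even for arbitrarily concentrated populations. For concentrated populations, however, their conjunction forces the full covariance matrices to agree to leading order. The only exception occurs when the landmarks lie on a rational normal curve, that is, on a conic in 2D or a twisted cubic in 3D. There the undetected covariance differences form an explicit space of dimension $\binom m2\binom{k-m-2}2$, and each is realized by populations whose means agree exactly in all frames. The same classification holds for Veronese--Whitney means of classical projective shapes. For data of spread $\eps$ that satisfy the null hypothesis in one frame, the MANOVA statistics of all frames agree asymptotically when $n\eps^2\to0$. When $n\eps^2\to\infty$, any covariance difference outside the exceptional space makes some frame reject with probability tending to one.
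\end{abstract}

\section{Introduction}
Statistical analysis of projective shape usually begins by using $m+2$ of the landmarks as a frame. The remaining landmarks are recorded as axes \cite{MaPa} or, in oriented projective shape analysis, as directions. Alamoudi, Paige and Patrangenaru \cite{APP} use the directional representation and the large-sample theory of \cite{BhPa} to test equality of extrinsic mean OPS in several groups, without assuming equal covariances. For their seven facial landmarks they examine the signs of all 105 frames, carry out the test in one of them, and caution that another frame could give another value of the statistic.

This article asks what it means for populations to have equal mean shapes \emph{in every frame}. The frame is chosen by the analyst, so one would like the hypothesis to survive a change of frame. We first show that no collection of frames implies the hypothesis in any further frame (Corollary~\ref{cor:pattern}). Our main results, Theorems~\ref{thm:main} and~\ref{thm:attain}, then determine the covariance structures compatible with equal means in all frames. Near a shape whose landmarks do not lie on a rational normal curve, the covariance matrices must agree to leading order, including the blocks between different landmarks. A null hypothesis with unequal covariances is then always false in some frame. On a rational normal curve, the skew-symmetric parts of the off-diagonal blocks are free, and nothing else is.

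The arbitrariness of a frame is well recognized. Kent and Mardia \cite{KeMa} avoid it by Tyler standardization, Hotz, Kelma and Kent \cite{HKK} construct shape manifolds closed under relabeling, and Kelma \cite{Kelma} studies means in that setting. It is also standard that concentrated data give approximately the same affine-invariant test in different coordinates \cite{DrMa}. We know of no earlier result on the relations among the hypotheses of different frames. Our starting point is the familiar second-order expansion of a mean on a manifold; compare \cite{EmMo}. Results asserting that different procedures can produce arbitrary outcomes are known for rank methods \cite{HaSa}. Rational normal curves are also exceptional in camera calibration \cite{Buch} and in web geometry \cite{PePi}, but we use no results from those subjects.

Section~\ref{sec:test} finds the sample size at which the choice of frame begins to affect the test of \cite{APP}. Section~\ref{sec:cont} gives an exact counterpart, without concentration, for frames that need not consist of landmarks. Section~\ref{sec:faces} specializes the results to the facial design.

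\section{Landmark Frames and Local Coordinates}
\subsection{Frames and Their Hypotheses}
Let $m\ge2$, $k\ge m+3$, $q=k-m-2$ and $p=mq$. A configuration is given by homogeneous lifts $x_1,\ldots,x_k\in\R^{m+1}$. Its OPS is its orbit under $GL^+(m+1,\R)$ and positive rescaling of the lifts. It is in \emph{general position} if every $m+1$ lifts are linearly independent.

A \emph{frame} $F=(I,u)$ consists of a set $I$ of $m+1$ basis labels and a unit label $u\notin I$. We also write $F$ for the set $I\cup\{u\}$. There are $(m+2)\binom{k}{m+2}$ frames. Let $[I]$ be the determinant with columns $x_j$, $j\in I$, and let $[I:j\to s]$ be the determinant obtained by replacing $x_j$ with $x_s$. For $s\notin F$, put
\begin{equation}\label{eq:coord}
 y^{F,s}=\left(\frac{[I:j\to s]}{[I:j\to u]}\right)_{j\in I},
 \qquad z^{F,s}=\frac{y^{F,s}}{\norm{y^{F,s}}}\in\Ss^m .
\end{equation}
By Cramer's rule, $y^{F,s}$ is the position of $x_s$ once the basis landmarks have been placed on the coordinate axes and $x_u$ at $\one=(1,\ldots,1)^\top$. These are the coordinates of \cite{APP}. When the signs of $[I]$ and of all $[I:j\to u]$ are fixed, $z^F=(z^{F,s})_{s\notin F}$ is a diffeomorphism from the corresponding shapes onto $(\Ss^m)^q$ \cite[Proposition~2.1]{APP}. The proof given there for $m=3$ applies to every $m$.

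The extrinsic mean of a population $P$ in the frame $F$ has components
\[
 \mu^{F,s}(P)=E_Pz^{F,s}/\norm{E_Pz^{F,s}}.
\]
For $g\ge2$ populations, the MANOVA hypothesis in this frame is
\[
 H_0^F:\quad \mu^{F,s}(P_1)=\cdots=\mu^{F,s}(P_g)\quad\text{for all }s\notin F.
\]
The Veronese--Whitney (VW) mean of \cite{MaPa} is instead the leading eigenaxis of $E_P\,z^{F,s}(z^{F,s})^\top$.

\subsection{A Logarithmic Chart and the Exceptional Shapes}
Fix a shape $o$ in general position and a reference frame, labeled as $F_0=(I_0,m+2)$ with $I_0=\{1,\ldots,m+1\}$. Near $o$, use the chart $\xi=(\xi^s)_{s\notin F_0}\in\R^p$ given by
\[
 \xi^s_j=\log\bigl|y^{F_0,s}_j/y^{F_0,s}_{m+1}\bigr|-\text{(its value at $o$)},\qquad j=1,\ldots,m.
\]
Let $U$ be a sufficiently small closed ball about $0$ in this chart. All determinant signs are constant on $U$, and every $z^{F,s}$ is an analytic function of $\xi$ there. In Sections~\ref{sec:indep}--\ref{sec:test}, all populations are carried by $U$.

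A \emph{rational normal curve} is a projective image of the closure of $\{[1:\tau:\cdots:\tau^m]:\tau\in\R\}$. Exactly one passes through $m+3$ points in general position \cite[Theorem~1.18]{Harris}. Write $v^{F,s}$ for the entrywise reciprocal of $y^{F,s}$. By general position, its entries are finite, nonzero and distinct. The curve through the landmarks $F\cup\{s\}$ is parametrized by the entrywise reciprocals of the vectors in $\spn(\one,v^{F,s})$, as one sees by clearing denominators. Hence, for a nonempty set $S$ of labels outside $F$,
\begin{equation}\label{eq:rnc}
 F\cup S\text{ lies on a rational normal curve}
 \iff \dim\spn\{\one,\ v^{F,s}:s\in S\}=2 .
\end{equation}

Partition symmetric $p\times p$ matrices into $m\times m$ blocks indexed by $s,t\notin F_0$. If all $k$ landmarks of $o$ lie on one rational normal curve, define
\begin{equation}\label{eq:N}
 \N_o=\bigl\{\Delta=\Delta^\top:\ (\Delta^{st})^\top=-\Delta^{st}\text{ for all }s,t\bigr\}.
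\end{equation}
The diagonal blocks of these matrices vanish, so $\dim\N_o=\binom m2\binom q2$. For every other $o$, define $\N_o=\{0\}$. In particular, $\N_o=\{0\}$ whenever $q=1$.

\section{Independence of the Frame Hypotheses}\label{sec:indep}
Each frame normalizes its coordinates by its own square root. We show that these roots are unrelated. Put
\begin{equation}\label{eq:H}
 H_{F,s}=\sum_{j\in I}[I:j\to s]^2\prod_{l\in I\setminus\{j\}}[I:l\to u]^2
 =\norm{y^{F,s}}^2\prod_{l\in I}[I:l\to u]^2 .
\end{equation}

One parametrization will be used twice. Let $K$ be a set of $m+2$ labels, and write $F_u=(K\setminus\{u\},u)$ for the frames formed from $K$. Rescaling lifts by nonzero numbers changes each $z^{F,s}$ at most by a sign, so we may arrange that $\sum_{j\in K}x_j=0$. For $s\notin K$, write uniquely $x_s=\sum_{j\in K}\sigma_jx_j$ with $\sum_j\sigma_j=0$. Then
\begin{equation}\label{eq:sigma}
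 y^{F_u,s}=(\sigma_u-\sigma_j)_{j\ne u},\qquad
 \norm{y^{F_u,s}}^2=\norm\sigma^2+(m+2)\sigma_u^2 .
\end{equation}

\begin{proposition}[Distinct normalizations]\label{prop:irr}
The polynomials $H_{F,s}$ in the entries of $x_1,\ldots,x_k$ are irreducible over $\R$ and pairwise nonproportional. Consequently, no nontrivial real linear combination of the functions $z^{F,s}_j$, over all $(F,s,j)$, is a rational function of the lifts near $o$.
\end{proposition}
\begin{proof}
As a polynomial in $x_s$, $H_{F,s}$ is a quadratic form of rank $m+1\ge3$, so it is not a product of two linear forms. Any factorization therefore has a factor $G$ independent of $x_s$. Setting $x_s=x_j$ shows that $G$ divides $[I]^2\prod_{l\ne j}[I:l\to u]^2$ for every $j\in I$. These determinants are irreducible and pairwise nonproportional, so $G$ is a constant times a power of $[I]$. Now place the basis lifts in general position within a hyperplane, and $x_s=x_u$ outside it. Then $[I]=0$ and $H_{F,s}>0$. Thus $G$ is constant.

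The degree of $H_{F,s}$ is $2$ in $x_s$, $2m>2$ in each lift of $F$, and zero in the others. Hence it determines $s$ and the set $K=I\cup\{u\}$. For fixed $K$ and $s$, the quadratic forms in \eqref{eq:sigma} are nonproportional for $u\ne u'$: they are not identical, but they agree at any nonzero $\sigma$ with $\sigma_u=\sigma_{u'}=0$.

By unique factorization, no nonempty product of distinct $H_{F,s}$ is the square of a rational function. Kummer theory \cite[Chapter~VI, Section~8]{Lang} then says that the products of distinct $\sqrt{H_{F,s}}$, including the empty product, are linearly independent over the field of rational functions. Near a representative of $o$,
\[
 z^{F,s}=\pm\,H_{F,s}^{-1}\prod_{l\in I}[I:l\to u]\;y^{F,s}\sqrt{H_{F,s}}.
\]
If $\sum_{F,s}\ell_{F,s}(z^{F,s})$ is rational for some linear forms $\ell_{F,s}$, each $\ell_{F,s}(y^{F,s})$ therefore vanishes identically. Since $x_s\mapsto y^{F,s}$ is a linear isomorphism, each $\ell_{F,s}$ is zero.
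\end{proof}

\begin{theorem}[Means can be prescribed frame by frame]\label{thm:free}
Let $P_0$ be uniform on any closed ball $B\subset U$ about $0$. There is $\delta>0$ with the following property. If unit vectors $\nu^{F,s}$ satisfy $\norm{\nu^{F,s}-\mu^{F,s}(P_0)}<\delta$ for all $(F,s)$, then some population $P$ with a positive density on $B$ has
\[
 \mu^{F,s}(P)=\nu^{F,s},\qquad
 E_P\,z^{F,s}(z^{F,s})^\top=E_{P_0}\,z^{F,s}(z^{F,s})^\top
 \quad\text{for all }(F,s).
\]
\end{theorem}
\begin{proof}
Let $\mathcal R$ be the span of $1$ and the entries of all $z^{F,s}(z^{F,s})^\top$. Its elements are rational in the lifts. List the functions $z_j^{F,s}$ as $f_1,\ldots,f_N$. By Proposition~\ref{prop:irr}, their projections onto $\mathcal R^\perp$ in $L^2(P_0)$ are linearly independent. Their span thus contains continuous functions $\psi_i\perp\mathcal R$ with $E_{P_0}\psi_if_j$ equal to $1$ for $i=j$ and $0$ otherwise. For small $\gamma\in\R^N$, the function $1+\sum_i\gamma_i\psi_i$ is a positive probability density with respect to $P_0$. It preserves all expectations in $\mathcal R$ and adds $\gamma_i$ to $Ef_i$. Choose $\gamma$ so that the new ambient means are $\norm{E_{P_0}z^{F,s}}\,\nu^{F,s}$.
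\end{proof}

\begin{corollary}[Every pattern occurs]\label{cor:pattern}
Assign to each pair $(F,s)$ an arbitrary partition of $\{1,\ldots,g\}$. Every neighborhood of $o$ carries populations $P_1,\ldots,P_g$ such that $\mu^{F,s}(P_a)=\mu^{F,s}(P_b)$ exactly when $a$ and $b$ lie in the same part. Their VW means can be taken equal in every frame. In particular, $\{F:H_0^F\text{ holds}\}$ can be any set of frames.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:free} once for each group, with targets having the prescribed coincidences.
\end{proof}

\section{Means in All Frames and Covariance Matrices}
\subsection{A Second-Order Expansion}
For a population $P$ on $U$, put
\[
 \bar\xi_P=E_P\xi,\qquad \Sigma_P=\cov_P(\xi),\qquad \beta_P=E_P\norm\xi^3 .
\]
Let $\varphi_F$ be $z^F$ expressed as a function of $\xi$. On a small ambient ball about $\varphi_F(0)$, let $\Psi_F$ be blockwise normalization followed by $\varphi_F^{-1}$. We take $U$ so small that $\varphi_F(U)$ lies in the interior of this ball for every $F$. Then
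\[
 \theta_F(P)=\Psi_F(E_Pz^F)\in\R^p
\]
is the extrinsic mean of the frame $F$, written in the common chart. Derivatives below are evaluated at $o$ unless another point is shown. We write $\langle\Delta,\nabla^2f\rangle=\tr(\Delta\nabla^2f)$ and $\Delta(df,df')=\nabla f^\top\Delta\nabla f'$.

\begin{proposition}[Expansion of the mean]\label{prop:exp}
There is a linear map $\Gamma_F$ from symmetric matrices to $\R^p$ such that, uniformly in $P$,
\begin{equation}\label{eq:exp}
 \theta_F(P)=\bar\xi_P+\Gamma_F(\Sigma_P)+O(\beta_P).
\end{equation}
It is determined by the equations
\begin{equation}\label{eq:Gamma}
 df\bigl(\Gamma_F(\Delta)\bigr)=\tfrac12\langle\Delta,\nabla^2f\rangle
\end{equation}
for all $f=\ell(z^{F,s})$ with $s\notin F$, $\ell$ linear and $f(o)=0$.
\end{proposition}
\begin{proof}
Taylor's formula about $\bar\xi_P$ gives
\[
 E_P\varphi_F=\varphi_F(\bar\xi_P)+\tfrac12\langle\Sigma_P,\nabla^2\varphi_F(\bar\xi_P)\rangle+O(\beta_P).
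\]
Apply $\Psi_F$ and use $\Psi_F\circ\varphi_F=\mathrm{id}$. By H\"older's inequality and boundedness of $U$, both $\norm{\Sigma_P}^2$ and $\norm{\bar\xi_P}\norm{\Sigma_P}$ are $O(\beta_P)$. This proves \eqref{eq:exp} with $\Gamma_F(\Delta)=\frac12d\Psi_F\langle\Delta,\nabla^2\varphi_F\rangle$. The map $d\varphi_F\,d\Psi_F$ is the orthogonal projection onto the tangent space of $(\Ss^m)^q$. A linear form vanishing at $z^{F,s}(o)$ is unchanged by this projection, which gives \eqref{eq:Gamma}. The differentials in \eqref{eq:Gamma} span the cotangent space, so these equations determine $\Gamma_F$.
\end{proof}

The problem is now to find the matrices $\Delta$ for which $\Gamma_F(\Delta)$ does not depend on $F$. For a set $J$ of $m+3$ labels, call a smooth function near $o$ a \emph{$J$-invariant} if it depends only on the shape of those landmarks. The differentials of the $J$-invariants form an $m$-dimensional space $E_J$. We say that $\Delta$ \emph{vanishes on} $E_J$ if its bilinear form is zero on $E_J\times E_J$.

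\subsection{Changing the Unit Landmark}
\begin{proposition}[Marginal covariances]\label{prop:unit}
Let $K$ be a set of $m+2$ labels. If $\Gamma_F(\Delta)$ is the same for the $m+2$ frames formed from $K$, then $\Delta$ vanishes on $E_{K\cup\{s\}}$ for every $s\notin K$.
\end{proposition}
\begin{proof}
Put $J=K\cup\{s\}$. Use \eqref{eq:sigma}, normalized by $\norm\sigma=1$ with the sign chosen continuously. The point $\sigma$ of the $m$-sphere $\{\sum_j\sigma_j=0,\ \norm\sigma=1\}$ is a local coordinate for the shape of $J$, and
\[
 z^{F_u,s}=\pm\,w_u\,(\sigma_u-\sigma_j)_{j\ne u},\qquad
 w_u=\{1+(m+2)\sigma_u^2\}^{-1/2}.
\]
The functions in \eqref{eq:Gamma} for $(F_u,s)$ are therefore the products $hw_u$, where $h$ is linear in $\sigma$ and $h(o)=0$. At $o$,
\[
 d(hw_u)=w_u\,dh,\qquad
 \langle\Delta,\nabla^2(hw_u)\rangle=w_u\langle\Delta,\nabla^2h\rangle+2\Delta(dh,dw_u).
\]
Divide \eqref{eq:Gamma} by $w_u$ and subtract the corresponding equation for $u'$ to obtain
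\begin{equation}\label{eq:unit}
 dh\bigl(\Gamma_{F_u}(\Delta)-\Gamma_{F_{u'}}(\Delta)\bigr)
 =\Delta\bigl(dh,\ d\log(w_u/w_{u'})\bigr).
\end{equation}
The covectors $dh$ fill $E_J$. It remains to show that the covectors $d\log(w_u/w_{u'})$ span $E_J$.

Suppose they all annihilate a tangent vector $\dot\sigma$ to the sphere. Then, for some constant $c$,
\[
 \sigma_u\dot\sigma_u=c\{1+(m+2)\sigma_u^2\}\quad\text{for all }u\in K.
\]
Summation gives $0=2(m+2)c$, so $\sigma_u\dot\sigma_u=0$ for every $u$. The $\sigma_u$ are distinct, because no entry of $y^{F_u,s}$ vanishes. Hence at most one $\dot\sigma_u$ is nonzero, and $\sum_u\dot\sigma_u=0$ gives $\dot\sigma=0$.
\end{proof}

\subsection{Cross-Covariances and Rational Normal Curves}
Let $\zeta^{F,s}=(\log|y_j^{F,s}|)_{j\in I}$. For vectors $\ba,\ba'\in\R^I$ whose entries sum to zero, define
\[
 c_F^{st}(\ba,\ba')=\Delta\bigl(\ba^\top d\zeta^{F,s},\ \ba'^\top d\zeta^{F,t}\bigr).
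\]
For $F=F_0$, the matrix of this form in the basis $e_j-e_{m+1}$ is $\Delta^{st}$.

\begin{proposition}[Two registered landmarks]\label{prop:cross}
Let $s\ne t$ lie outside a frame $F$, and suppose that $\Delta$ vanishes on $E_J$ for every $(m+3)$-subset $J$ of $F\cup\{s,t\}$. Then $c_F^{st}$ is skew-symmetric. It is zero unless the landmarks $F\cup\{s,t\}$ of $o$ lie on a rational normal curve.
\end{proposition}
\begin{proof}
Write $c=c_F^{st}$, use unprimed $y,v,\zeta$ for landmark $s$, and use primes for landmark $t$. The subsets $F\cup\{s\}$ and $F\cup\{t\}$ give $c_F^{ss}=c_F^{tt}=0$. In the frame $(I,s)$, landmark $t$ has coordinates $y'_j/y_j$. Thus $E_{I\cup\{s,t\}}$ consists of the covectors $\ba^\top d(\zeta'-\zeta)$. The vanishing of $\Delta$ on this space says that $c(\ba,\ba')+c(\ba',\ba)=0$.

Next omit a basis label $i\in I$. Since $y=y_i\one+\sum_{j\ne i}(y_j-y_i)e_j$, the same argument in the basis $F\setminus\{i\}$ shows that
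\[
 f_{ij}=\log|y'_j/y'_i-1|-\log|y_j/y_i-1|,\qquad j\in I\setminus\{i\},
\]
are invariants of $(F\setminus\{i\})\cup\{s,t\}$. Their differentials are
\[
 df_{ij}=(e_j-e_i)^\top(b'_{ij}\,d\zeta'-b_{ij}\,d\zeta),\qquad
 b_{ij}=\frac{v_i}{v_i-v_j},\quad b'_{ij}=\frac{v'_i}{v'_i-v'_j}.
\]
For distinct $i,j,l$, put $c_{ijl}=c(e_j-e_i,e_l-e_i)$. By skew-symmetry,
\begin{equation}\label{eq:triple}
 0=\Delta(df_{ij},df_{il})=(b'_{ij}b_{il}-b_{ij}b'_{il})\,c_{ijl}.
\end{equation}
Consider the distinct points $\pi_j=(v_j,v'_j)\in\R^2$. The factor in parentheses vanishes exactly when $\pi_i,\pi_j,\pi_l$ are collinear.

Suppose $c\ne0$. Then some $c_{ijl}\ne0$, and \eqref{eq:triple} puts $\pi_i,\pi_j,\pi_l$ on a line. For any other $h\in I$, bilinearity and skew-symmetry give
\[
 c_{ijl}=c_{hjl}+c_{ihl}+c_{ijh}.
\]
One term on the right is nonzero, so $\pi_h$ is on the same line. Thus $\one,v,v'$ are linearly dependent, and \eqref{eq:rnc} applies.
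\end{proof}

The next result shows that, on a rational normal curve, no other frame can detect the remaining skew-symmetric blocks.

\begin{proposition}[Symmetric mixed Hessians]\label{prop:hess}
Suppose that all landmarks of $o$ lie on a rational normal curve. For every $J$, every $J$-invariant $f$, and all $s\ne t$ outside $F_0$, the $m\times m$ matrix $\partial^2f/\partial\xi^s\partial\xi^t$ at $o$ is symmetric.
\end{proposition}
\begin{proof}
This derivative moves landmarks $s$ and $t$ and holds the others fixed. It is zero unless $J=I\cup\{s,t\}$ for some set $I$ of $m+1$ other labels. In that case fix $i\in I$. For a point $x$ with coordinates $(\alpha_j(x))_{j\in I}$ in the basis $I$, put $\eta_I(x)=(\log|\alpha_j(x)/\alpha_i(x)|)_{j\ne i}$. Using the frame $(I,s)$, we can write $f=\Phi(\eta_I(x_t)-\eta_I(x_s))$ with $\Phi$ smooth. Hence
\[
 \frac{\partial^2f}{\partial\xi^s\partial\xi^t}=-R_s^\top(\nabla^2\Phi)R_t,
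 \qquad R_s=\frac{\partial\eta_I(x_s)}{\partial\xi^s}.
\]
It suffices to prove that $R_s$ and $R_t$ are proportional.

After a linear transformation and a rescaling of lifts, $\R^{m+1}$ is the dual of the polynomials in $\tau$ of degree at most $m$, and $x_j$ is evaluation at $\tau_j$. The $\tau_j$ are distinct and may be taken finite. These changes alter logarithmic coordinates only by constants. Put $\omega_I(\tau)=\prod_{j\in I}(\tau-\tau_j)$. By Lagrange interpolation, $\alpha_j(x)$ is a constant multiple of $x\bigl(\omega_I/(\tau-\tau_j)\bigr)$. The differential of $\log|\alpha_j/\alpha_i|$ at $x_s$ is therefore pairing with the polynomial
\[
 \frac{\omega_I(\tau)}{\omega_I(\tau_s)}
 \left(\frac{\tau_s-\tau_j}{\tau-\tau_j}-\frac{\tau_s-\tau_i}{\tau-\tau_i}\right)
 =\frac{\tau-\tau_s}{\omega_I(\tau_s)}\,r^I_j(\tau),
 \qquad
 r^I_j(\tau)=\frac{(\tau_i-\tau_j)\,\omega_I(\tau)}{(\tau-\tau_i)(\tau-\tau_j)} .
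\]
The $r^I_j$, $j\ne i$, form a basis of the polynomials of degree at most $m-1$, and they do not depend on $s$. The same formula with $I_0$ and $i=m+1$ gives $d\xi^s$. If $R$ expresses the basis $r^I$ in terms of $r^{I_0}$, then
\[
 R_s=\frac{\omega_{I_0}(\tau_s)}{\omega_I(\tau_s)}R,\qquad
 R_t=\frac{\omega_{I_0}(\tau_t)}{\omega_I(\tau_t)}R. \qedhere
\]
\end{proof}

\begin{proposition}[The undetected matrices]\label{prop:ker}
For a symmetric matrix $\Delta$, the following are equivalent:
\begin{enumerate}
\item[(i)] $\Gamma_F(\Delta)$ does not depend on $F$;
\item[(ii)] $\Delta\in\N_o$;
\item[(iii)] $\langle\Delta,\nabla^2f\rangle=0$ for every $J$ and every $J$-invariant $f$;
\item[(iv)] $\Gamma_F(\Delta)=0$ for every $F$.
\end{enumerate}
\end{proposition}
\begin{proof}
Proposition~\ref{prop:hess} shows that (ii) implies (iii), since symmetric and skew-symmetric blocks are orthogonal. By \eqref{eq:Gamma}, (iii) implies (iv), which implies (i).

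Assume (i). By Proposition~\ref{prop:unit}, $\Delta$ vanishes on every $E_J$. Its diagonal blocks are therefore zero, and its other blocks are skew-symmetric by Proposition~\ref{prop:cross}. This proves (ii) when all landmarks lie on a rational normal curve.

Otherwise, write $v^s=v^{F_0,s}$. By \eqref{eq:rnc}, the planes $\Pi_s=\spn(\one,v^s)$ are not all equal. If $\Pi_s\ne\Pi_t$, Proposition~\ref{prop:cross} gives $\Delta^{st}=0$. Suppose instead that $\Pi_s=\Pi_t$ with $s\ne t$. Choose $r$ with $\Pi_r\ne\Pi_s$, and let $F=(I_0,r)$. Since $\zeta^{F,s}=\zeta^{F_0,s}-\zeta^{F_0,r}$ and $\Delta^{sr}=\Delta^{rt}=\Delta^{rr}=0$, we have $c_F^{st}=c_{F_0}^{st}$. The vectors $v^s,v^t$ are nonproportional, so they span $\Pi_s$, which does not contain $v^r$. Entrywise division by $v^r$ shows that $\one,v^{F,s},v^{F,t}$ are independent. Proposition~\ref{prop:cross} in the frame $F$ now gives $\Delta^{st}=0$.
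\end{proof}

\subsection{The Covariance Classification}
\begin{theorem}[Means in all frames control covariances]\label{thm:main}
For every shape $o$ in general position there are constants $c,C>0$ with the following property. For populations $P,Q$ on $U$, put
\[
 D(P,Q)=\norm{\bar\xi_P-\bar\xi_Q}+\dist(\Sigma_P-\Sigma_Q,\N_o).
\]
Then
\begin{equation}\label{eq:main}
 cD(P,Q)-C(\beta_P+\beta_Q)
 \le\max_F\norm{\theta_F(P)-\theta_F(Q)}
 \le C\{D(P,Q)+\beta_P+\beta_Q\}.
\end{equation}
In particular, suppose that $q=1$ or that the landmarks of $o$ do not lie on a rational normal curve. If $P$ and $Q$ are carried by $\{\norm\xi\le\eps\}$ and have equal extrinsic means in every frame, then
\[
 \Sigma_P-\Sigma_Q=O(\eps^3).
\]
\end{theorem}
\begin{proof}
By Proposition~\ref{prop:ker}, the linear map $(d,\Delta)\mapsto(d+\Gamma_F(\Delta))_F$ has kernel $\{0\}\times\N_o$. Therefore $\max_F\norm{d+\Gamma_F(\Delta)}$ and $\norm d+\dist(\Delta,\N_o)$ are norms on the same finite-dimensional quotient, and are equivalent. Apply \eqref{eq:exp} to $P$ and $Q$.
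\end{proof}

The expansion alone shows only that a covariance difference in $\N_o$ is compatible with approximately equal means. We now make the means equal exactly, in all frames at once.

\begin{theorem}[Attainable covariance matrices]\label{thm:attain}
For positive definite $p\times p$ matrices $\Sigma_1,\ldots,\Sigma_g$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\Sigma_a-\Sigma_b\in\N_o$ for all $a,b$.
\item[(b)] For some $C_0$ and every small $\eps>0$, there are populations $P_{a,\eps}$ on $\{\norm\xi\le C_0\eps\}$ that satisfy $H_0^F$ for every frame $F$, with $\eps^{-2}\Sigma_{P_{a,\eps}}\to\Sigma_a$ as $\eps\to0$.
\end{enumerate}
The populations in (b) can be chosen to have densities.
\end{theorem}
\begin{proof}
Theorem~\ref{thm:main} shows that (b) implies (a). Assume (a). Let $V$ be the span of $1$ and all the functions $z_j^{F,s}$. We use the lowest-order Taylor terms of $V$, a device from multivariate interpolation \cite{dBR}. Since $V$ is a finite-dimensional space of analytic functions, filtering it by order of vanishing gives a basis $f_1=1,f_2,\ldots,f_N$ with
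\[
 f_i(\xi)=h_i(\xi)+O(\norm\xi^{d_i+1}),
\]
where the $h_i$ are linearly independent homogeneous polynomials of degrees $d_i$. Let $d=\max(3,d_1,\ldots,d_N)$.

We first construct compactly supported densities $\rho_a$ on $\R^p$ with mean zero, covariance $\Sigma_a$, and common moments of degrees $3,\ldots,d$. Choose $\delta>0$ so that every $\Sigma_a-\delta I_p$ is positive definite, and put $w=\delta/R^2$ for large $R$. Let $\nu$ be the uniform density on the centered ball $B$ with covariance $I_p$. Let $\nu_a$ be the uniform density on the centered ellipsoid with covariance $(\Sigma_a-\delta I_p)/(1-w)$. There is a unique polynomial $\psi_a$ of degree at most $d$ such that, for multi-indices $\alpha$,
\[
 \int\eta^\alpha\psi_a(\eta)\nu(\eta)\,d\eta=
 \begin{cases}
 0,&|\alpha|\le2,\\[2pt]
 -\dfrac{1-w}{wR^{|\alpha|}}\displaystyle\int\eta^\alpha\nu_a(\eta)\,d\eta,&3\le|\alpha|\le d.
 \end{cases}
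\]
The right sides are $O(1/R)$. Fix $R$ so large that $|\psi_a|\le1/2$ on $B$, and set
\[
 \rho_a(\eta)=(1-w)\nu_a(\eta)+wR^{-p}\{1+\psi_a(\eta/R)\}\nu(\eta/R).
\]
This density has mean zero and covariance $\Sigma_a$. For $3\le|\alpha|\le d$, its moments equal $wR^{|\alpha|}\int\eta^\alpha\nu$, independently of $a$. It is also bounded away from zero on $RB$.

Each integral $\int h_i\rho_a$ is independent of $a$. For $d_i\ne2$ this holds by construction. For $d_i=2$ the integral is $\frac12\langle\Sigma_a,\nabla^2f_i\rangle$, and the claim follows from Proposition~\ref{prop:ker}(iii), because $f_i$ is a sum of $J$-invariants.

Finally, $f_{i,\eps}(\eta)=\eps^{-d_i}f_i(\eps\eta)$ converges to $h_i$ uniformly on compact sets. Put
\[
 \rho_{a,\eps}=\rho_a+1_{RB}\sum_j\gamma_{a,j}h_j,
\]
and choose the coefficients so that $\int f_{i,\eps}\rho_{a,\eps}=\int f_{i,\eps}\rho_1$ for all $i$. The matrix of this linear system tends to the invertible Gram matrix $(\int_{RB}h_ih_j)$, and its right side tends to zero. Hence it has a solution tending to zero. For small $\eps$, $\rho_{a,\eps}$ is nonnegative, and the equation for $f_1$ gives total mass one. Its covariance tends to $\Sigma_a$. Let $P_{a,\eps}$ be the law of $\eps\eta$ when $\eta$ has density $\rho_{a,\eps}$. Every function in $V$ has the same expectation in all groups, so every $H_0^F$ holds.
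\end{proof}

\begin{corollary}[Classical projective shapes]
Theorems~\ref{thm:main} and~\ref{thm:attain} hold for VW means, with the same space $\N_o$.
\end{corollary}
\begin{proof}
Repeat the proof of Proposition~\ref{prop:exp} with the embedding $z\mapsto zz^\top$ and the leading eigenprojector in place of normalization, shrinking $U$ if necessary. The functions in \eqref{eq:Gamma} become $\ell(z)\,z^\top z(o)$, where $\ell(z(o))=0$. They differ from $\ell(z)$ by $O(\norm\xi^3)$, so $\Gamma_F$ is unchanged. In the proof of Theorem~\ref{thm:attain}, add to $V$ the entries of every $z^{F,s}(z^{F,s})^\top$, which are also $J$-invariants.
\end{proof}

\begin{remark}[Number of frames]
Suppose that no set $F_0\cup\{s,t\}$ of $m+4$ landmarks lies on a rational normal curve. The proof of \eqref{eq:main} then needs only the $(m+2)\{1+(m+2)q\}$ frames sharing at least $m+1$ landmarks with $F_0$. Conversely, each frame supplies $p$ equations for the $p+p(p+1)/2$ entries of $(d,\Delta)$, so injectivity requires at least $(p+3)/2$ frames. For fixed $m$, the number of frames needed is thus of exact order $k$.
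\end{remark}

\section{Consequences for the OPS MANOVA Statistic}\label{sec:test}
Take independent i.i.d. samples of sizes $n_a$, with $n=\sum_an_a$ and $n_a/n\to\lambda_a\in(0,1)$. In the frame $F$, let $\bar Y_a$, $S_a$ and $\widehat\mu_a$ be the ambient mean, ambient covariance and extrinsic mean of sample $a$. Let $\widehat A_a$ be the differential of blockwise normalization at $\bar Y_a$. Let the columns of $B_n$ be an orthonormal tangent basis at the blockwise normalization of $\sum_an_a\widehat\mu_a$. The statistic of \cite[Section~4]{APP} is
\[
 T_n^F=\min_{c\in\R^p}\sum_an_a(B_n^\top\widehat\mu_a-c)^\top G_a^{-1}(B_n^\top\widehat\mu_a-c),
 \qquad G_a=B_n^\top\widehat A_aS_a\widehat A_a^\top B_n .
\]
It does not depend on the choice of tangent basis.

Let $\eps=\eps_n\to0$. Suppose that the populations $P_{a,n}$ are carried by $\{\norm\xi\le C_0\eps\}$ and that $\eps^{-2}\Sigma_{P_{a,n}}\to\Sigma_a$, with each $\Sigma_a$ positive definite. Define
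\[
 \mathcal Q(b_1,\ldots,b_g)=\min_c\sum_a\lambda_a(b_a-c)^\top\Sigma_a^{-1}(b_a-c),
\]
and put $\delta_{F,a}=(\Gamma_F-\Gamma_{F_0})(\Sigma_a)$, $\delta_F=(\delta_{F,a})_{a=1}^g$ and $\kappa_F=\mathcal Q(\delta_F)$.

\begin{theorem}[When the frame changes the decision]\label{thm:test}
Assume that $H_0^{F_0}$ holds for every $n$ and that $\sqrt n\,\eps\to L\in[0,\infty]$.
\begin{enumerate}
\item[(i)] If $L=0$, then $\max_F|T_n^F-T_n^{F_0}|\to0$ in probability.
\item[(ii)] If $L<\infty$, then $T_n^F$ converges in distribution to a chi-square variable with $p(g-1)$ degrees of freedom and noncentrality $L^2\kappa_F$.
\item[(iii)] If $L=\infty$, then $T_n^F/(n\eps^2)\to\kappa_F$ in probability.
\end{enumerate}
Moreover, $\kappa_F>0$ for some frame if and only if $\Sigma_a-\Sigma_b\notin\N_o$ for some $a,b$.
\end{theorem}
\begin{proof}
Let $\bar\xi_a$ be the sample mean of $\xi$ in group $a$, and put $Z_{a,n}=\sqrt n\,(\bar\xi_a-E\bar\xi_a)/\eps$. The variables $\xi/\eps$ are bounded. By Lindeberg's theorem, the $Z_{a,n}$ converge jointly to independent centered normal vectors $Z_a$ with covariances $\Sigma_a/\lambda_a$.

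Write $\widehat\theta_a=\Psi_F(\bar Y_a)$ and $\theta_a=\theta_F(P_{a,n})$. Each observation equals $\varphi_F(0)+d\varphi_F\,\xi+O(\eps^2)$, so
\[
 \bar Y_a-E\bar Y_a=d\varphi_F(\bar\xi_a-E\bar\xi_a)+O_p(\eps^2/\sqrt n).
\]
The differential of $\Psi_F$ varies by $O(\eps)$ on the relevant ball. It follows that $\sqrt n(\widehat\theta_a-\theta_a)/\eps=Z_{a,n}+o_p(1)$. Subtracting \eqref{eq:exp} for $F_0$ from \eqref{eq:exp} for $F$, and using $H_0^{F_0}$, gives $\theta_a-\theta_1=\eps^2\{\delta_{F,a}-\delta_{F,1}+o(1)\}$. Hence
\begin{equation}\label{eq:drift}
 \frac{\sqrt n}{\eps}(\widehat\theta_a-\widehat\theta_1)
 =Z_{a,n}-Z_{1,n}+\sqrt n\,\eps\{\delta_{F,a}-\delta_{F,1}+o(1)\}+o_p(1).
\end{equation}

Choose the tangent basis smoothly near $\varphi_F(0)$, with value $B_0$ there. The matrix $M=B_0^\top d\varphi_F$ is invertible. The mean value theorem and convergence of the empirical covariance of $\xi/\eps$ give
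\[
 B_n^\top(\widehat\mu_a-\widehat\mu_1)=\{M+O(\eps)\}(\widehat\theta_a-\widehat\theta_1),
 \qquad \eps^{-2}G_a\xrightarrow{p}M\Sigma_aM^\top .
\]
The statistic depends on the vectors $B_n^\top\widehat\mu_a$ only through these differences, and $M$ cancels in the limit. For $L<\infty$, \eqref{eq:drift} therefore gives $T_n^F\xrightarrow{d}\mathcal Q(Z+L\delta_F)$ jointly over all frames, with the same $Z$. After whitening, $\mathcal Q$ is the squared norm of an orthogonal projection of rank $p(g-1)$. This proves (i) and (ii). Dividing \eqref{eq:drift} by $\sqrt n\,\eps$ proves (iii). Finally, all $\kappa_F$ vanish exactly when each $\Gamma_F(\Sigma_a-\Sigma_b)$ is independent of $F$, and Proposition~\ref{prop:ker} applies.
\end{proof}

\begin{remark}[Scope of the assumptions]
Every choice of positive definite $\Sigma_1,\ldots,\Sigma_g$ occurs in Theorem~\ref{thm:test}. Take $\xi=d+\eps\eta_a$, with $\eta_a$ bounded, centered and of covariance $\Sigma_a$. As a function of $d$ on $\norm d\le\eps$, the mean $\theta_{F_0}$ has derivative $I_p+O(\eps)$, and its value at zero is $O(\eps^2)$. By the contraction principle it vanishes at some $d=O(\eps^2)$.
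\end{remark}

\section{Frames Not Formed from Landmarks}\label{sec:cont}
One may also register on points having fixed coordinates relative to a landmark frame. This replaces the coordinate $Y\in\Ss^m$ of a landmark by $AY/\norm{AY}$ for a fixed matrix $A$. Equality of means in this larger family forces equality of the marginal distributions.

\begin{theorem}[Almost every frame separates two distributions]\label{thm:cont}
Let $P\ne Q$ be distributions of $Y$ carried by a common open hemisphere. The matrices $A\in GL^+(m+1,\R)$ for which $AY/\norm{AY}$ has the same extrinsic mean under $P$ and $Q$ form a Lebesgue null set.
\end{theorem}
\begin{proof}
For positive definite $S$, put $M_P(S)=E_P\{Y(Y^\top SY)^{-1/2}\}$. The vectors $M_P(S)$ and $M_Q(S)$ lie in a common open half-space, and the two means agree exactly when these vectors are parallel at $S=A^\top A$. Parallelism is an analytic condition on the connected group $GL^+(m+1,\R)$. If it holds on a set of positive measure, then $M_P=\lambda M_Q$ for all $S$, with $\lambda(S)>0$ smooth and homogeneous of degree zero.

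Let the symmetric matrix $\Lambda$ be the gradient of $\lambda$. Differentiation gives
\[
 (M_Q)_i\,\Lambda_{jl}=-\tfrac12\int y_iy_jy_l\,(y^\top Sy)^{-3/2}\,d(P-\lambda Q)(y).
\]
The right side is symmetric in $i$ and $j$, so every column of $\Lambda$ is a multiple of $M_Q$. Thus $\Lambda=cM_QM_Q^\top$. Euler's identity gives $0=\tr(\Lambda S)=cM_Q^\top SM_Q$. Hence $\Lambda=0$ and $\lambda$ is constant.

Repeated differentiation of $M_P-\lambda M_Q=0$ at $S=I_{m+1}$ shows that $P-\lambda Q$ annihilates all monomials of odd degree. By the Stone--Weierstrass theorem, this signed measure is invariant under $y\mapsto-y$. It is carried by an open hemisphere, so it is zero. Comparing masses gives $\lambda=1$ and $P=Q$, a contradiction.
\end{proof}

\section{The Seven-Landmark Facial Design}\label{sec:faces}
For $m=3$ and $k=7$ there are 105 joint hypotheses and 210 marginal hypotheses. By Corollary~\ref{cor:pattern}, all $2^{210}$ patterns of truth and falsity of the marginal hypotheses occur near any shape in general position.

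The joint covariance has 21 free entries. Equal means in all frames force agreement of all 21 to leading order, unless the seven landmarks lie on a twisted cubic. By \eqref{eq:rnc}, this happens exactly when the $4\times3$ matrix whose columns are $\one$ and the entrywise reciprocals of the two registered landmarks has rank two. In that case 18 linear combinations are forced to agree and three are free.

The analysis in \cite[Section~6]{APP} tests the brow and chin separately, with basis landmarks $1,2,4,7$ and unit landmark $5$. The five determinants formed from these landmarks have constant signs in all 31 reconstructions. Any of the five could therefore have served as the unit landmark on the same fixed-sign domain. For one registered landmark, Proposition~\ref{prop:unit} shows that these five frames already suffice in Theorem~\ref{thm:main}. Thus, for populations concentrated near a shape in general position, the chin hypothesis can survive the choice of unit landmark only if the $3\times3$ chin covariances agree to leading order. The same is true of the brow. Formula \eqref{eq:unit} gives the leading shift of the mean when the unit landmark changes.

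We have not reanalyzed the data, and these results do not contradict the reported rejections. The groups are small, whereas the effect in Theorem~\ref{thm:test} grows with $n\eps^2$. Also, \cite{APP} reports a frame that is positive in only 28 reconstructions, so the full sample does not lie in a neighborhood on which all 105 signatures are constant.

\section{Discussion}
Each landmark frame defines its own hypothesis of equal mean shape, and none of these hypotheses follows from the others. For concentrated populations they agree to first order. Their second-order differences recover the entire covariance matrix, apart from the space \eqref{eq:N} on rational normal curves.

The covariance results are local. Their constants depend on $o$, and the lower bound cannot be uniform as a nonexceptional shape approaches a rational normal curve. The testing limits assume bounded rescaled observations and positive definite limiting covariances. We have not determined which moments beyond the second are also controlled by the landmark frames.

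In practice, an analyst who regards the frame as arbitrary should read a large-sample rejection as evidence of a difference in location \emph{or} dispersion. Separating the two requires a substantive reason for the chosen frame, or a geometry that involves no frame, such as that of \cite{KeMa,HKK}.

\end{document}
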